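# Thompson Sampling in Oblivious Common-Reward Multi-Player Bandits: Stale-Arm Traps, Universal Near-Linear Regret, and Doubly Exponential Lock-In

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes Thompson sampling in the *oblivious common-reward multi-player multi-armed bandit* (OC-MPMAB), where each player runs its own bandit algorithm on a shared reward and is unaware of the others. For gradient updates, conditions such as local dominance yield global guarantees. We ask which reward tables are safe for Thompson sampling, and show that almost none are. First, on **every** table with at least two players and distinct entries in $(0,1)$, independent Thompson sampling has expected regret at least $T/(\log T)^C$. This includes additive tables, whose players do not interact. A bound of $T^{1-o(1)}$ holds for every team drawn from a broad class of randomized rules. Second, the order $T/\mathrm{polylog}\,T$ is exact on all trap-free $2\times2$ tables with distinct entries in $(0,1)$, although the team converges to the optimum almost surely. Third, failure can be typical in large teams. On a symmetric pipeline of $N$ binary modules, each with a strictly dominant arm, the team earns an exponentially small fraction of the optimal reward for a number of rounds doubly exponential in $N$.

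## 1 Introduction

Thompson sampling is one of the most widely used bandit algorithms (Thompson 1933). For a single player it has logarithmic regret with the asymptotically optimal constant (Agrawal and Goyal 2012; Kaufmann, Korda, and Munos 2012). A system with several adjustable components can therefore be tuned by giving each component its own sampler and feeding all of them the same score. This design appears, for example, as a baseline in web-page optimization (Hill et al. 2017).

Li, Lai, and Wang (2026) formalized this information pattern as the OC-MPMAB. They showed that independent gradient-bandit updates can be caught in coordination traps, and they gave table certificates that restore global guarantees. In their analysis, the geometry of the table separates success from failure. It is natural to look for the corresponding certificates for Thompson sampling. One would expect additive tables to qualify, since each player then has a best arm whose advantage does not depend on the other players.

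We show that no certificate for logarithmic regret, or even for regret $O(T^{0.99})$, can hold on a set of tables of positive measure. The obstruction is a form of Simpson's paradox that the team produces by itself. An optimal arm collects its samples while a teammate plays badly, and an inferior arm collects its samples after the teammate improves. The optimal arm then looks worse and is not sampled again for a very long time.

Our contributions are the following:

- We prove expected regret at least $T/(\log T)^C$ for independent Thompson sampling on every table with distinct entries in $(0,1)$. We also prove regret $T^{1-o(1)}$ for all teams of *regular* rules, a class that includes Gaussian Thompson sampling with any fixed variance inflation.
- We classify the $2\times2$ tables with distinct entries in $(0,1)$. Thompson sampling has regret $T/(\log T)^{\Theta(1)}$ without a trap and $\Theta(T)$ with one.
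- We prove that Thompson sampling typically fails for $\exp(e^{cN})$ rounds on a locally dominant pipeline. Gradient updates have regret $e^{O(N)}\log T$ on the same table.

**Notation.** Bold letters denote joint actions, and $(x,\mathbf a_{-i})$ is $\mathbf a$ with coordinate $i$ replaced by $x$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the table and the rules, except in the pipeline result, where they depend only on its parameter $\lambda$.

## 2 OC-MPMAB Model

### 2.1 System Model

There are $N\ge2$ players. Player $i$ has $K_i\ge2$ arms, and $d=\sum_iK_i$. Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the players independently draw arms $A_{i,t}\sim\pi_{i,t}$, forming a joint action $\mathbf a_t$ with law $\pi_t$. They all receive the same reward $R_t\sim\mathrm{Bernoulli}(r(\mathbf a_t))$. Each player observes only its own arms and the rewards. We write

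$$J^\star=\max_{\mathbf a}r(\mathbf a),\qquad \operatorname{Reg}(T)=\sum_{t=1}^T\bigl(J^\star-r(\mathbf a_t)\bigr).$$

The current value of arm $x$ of player $i$ is

$$Q_{i,t}(x)=\sum_{\mathbf a_{-i}}r(x,\mathbf a_{-i})\prod_{j\ne i}\pi_{j,t}(a_j).$$

A *trap* is a suboptimal joint action that no unilateral deviation improves. A table is *locally dominant* with margin $\delta>0$ if each player has an arm that beats its other arms by at least $\delta$ against every $\mathbf a_{-i}$.

### 2.2 Sampling Rule for Each Player

Suppose arm $x$ has $s(x)$ successes and $f(x)$ failures. Its *count* is $n(x)=s(x)+f(x)$ and its *mean* is $m(x)=s(x)/n(x)$, with $m(x)=0$ if $n(x)=0$. *Thompson sampling* draws independent variables $\theta(x)\sim\mathrm{Beta}(s(x)+1,f(x)+1)$ and plays the arm with the largest draw.

**Lemma 1 (Posterior tails).** *Let $\theta\sim\mathrm{Beta}(s+1,f+1)$, with count $n$ and mean $m$ as above, and let $G_{s,f}(y)=\Pr\{\theta>y\}$.*

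*(a) Both $\Pr\{\theta\ge m+\varepsilon\}$ and $\Pr\{\theta\le m-\varepsilon\}$ are at most $e^{-2(n+1)\varepsilon^2}$.*

*(b) $G_{s,f}(y)$ increases in $s$, and $G_{s,f}(y)\ge(1-y)^{n+1}$ with equality when $s=0$.*

*(c) Between points $y,y'\in[\kappa,1-\kappa]$, both $G_{s,f}$ and $1-G_{s,f}$ change by a factor of at most $e^{(n+1)|y-y'|/\kappa}$.*

*Proof.* We use the standard identity $G_{s,f}(y)=\Pr\{\mathrm{Bin}(n+1,y)\le s\}$. Hoeffding's inequality and symmetry give (a). The zeroth binomial term and the stochastic monotonicity of Beta laws give (b). Each binomial term has logarithmic derivative at most $(n+1)/\kappa$ in absolute value, which gives (c). ∎

We call a rule *regular* if, for each $\varepsilon\in(0,1)$, there are $c_\varepsilon,C_\varepsilon>0$ such that the following hold after every history:

- **(R1)** If $m(y)\ge m(x)+\varepsilon$, then $\pi(x)\le C_\varepsilon e^{-c_\varepsilon\min\{n(x),n(y)\}}$.
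- **(R2)** If $m(y)\le1-\varepsilon$ for all $y\ne x$, then $\pi(x)\ge e^{-C_\varepsilon(n(x)+1)}$.

Thompson sampling is regular. Lemma 1(a) gives (R1). Comparing all draws with $1-\varepsilon/2$ gives $\pi(x)\ge(\varepsilon/2)^{n(x)+1}(1-e^{-\varepsilon^2/2})^{K_i-1}$, and hence (R2).

Gaussian tail bounds likewise show that sampling from $\mathcal N(m,\sigma^2/(n+1))$ is regular for every $\sigma>0$. The minimum empirical divergence rule $\pi(x)\propto\exp\{-n(x)\,\mathrm{kl}(m(x),\max_ym(y))\}$ of Honda and Takemura (2011) is also regular. For a team, we choose constants that are valid for all players.

The next lemma controls the means without assuming that the values $Q_{i,t}$ are stationary.

**Lemma 2 (Empirical means).** *Fix a history before round $t_0$, an arm $x$ of player $i$, and $\varepsilon,k>0$. Let $\ell_t$ be the number of pulls of $x$ in rounds $t_0,\dots,t-1$, and let $S_t$ be the sum of $R_u-Q_{i,u}(x)$ over those pulls. With conditional probability at least $1-2e^{-8\varepsilon^2k}$,*

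$$|S_t|\le\varepsilon(\ell_t+k)\quad\text{for all }t\ge t_0.\tag{1}$$

*In particular, suppose (1) holds and $x$ starts with count at least $k$ and mean at least $y$. Then its mean remains at least $y-\varepsilon$ as long as $Q_{i,u}(x)\ge y$ at its pulls. The corresponding upper bound also holds.*

*Proof.* By Hoeffding's lemma, $\exp(\pm8\varepsilon S_t-8\varepsilon^2\ell_t)$ are supermartingales. Ville's inequality gives (1). The last assertions follow on dividing by the count, which is at least $\ell_t+k$. ∎

## 3 Stale-Arm Traps

### 3.1 Why Dominance Does Not Protect an Optimal Arm

Consider the additive table

$$\begin{array}{c|cc}&A_2=0&A_2=1\\\hline A_1=0&0.3&0.5\\A_1=1&0.4&0.6\end{array}\tag{2}$$

Suppose the team plays $(1,0)$ for $n$ rounds and then moves to $(0,1)$. Player 1 now values its dominant arm at $0.4$ and its dominated arm at $0.5$. Only new samples of the dominant arm can correct this, and they take time exponential in $n$ to arrive. The following definition isolates the pattern.

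**Definition (Reversal).** A table has a *reversal* if there are a player $i$, an arm $x$ of that player, and a joint action $\mathbf z$ with $z_i=x$, such that:

1. The values $\mu=r(\mathbf z)$ and $\nu=\max_{\mathbf a:\,a_i\ne x}r(\mathbf a)$ satisfy $\mu<\nu<J^\star$.
2. The maximizers defining $\nu$ form a product set $B=\prod_jB_j$.
3. The entries at $\mathbf z$ and at its unilateral deviations lie in $(0,1)$.

**Proposition 1 (Reversals are generic).** *A table with entries in $(0,1)$ has a reversal if its entries are distinct. It also has one if it is additive, has a unique optimum, and $N\ge3$.*

*Proof.* In the first case, let $\mathbf a^\star$ and $\mathbf b$ be the best and second-best joint actions. Choose $i$ with $b_i\ne a_i^\star$ and set $x=a_i^\star$. Then $B=\{\mathbf b\}$, and any $\mathbf z\ne\mathbf a^\star$ with $z_i=x$ works.

In the second case, let $i$ have the smallest gap between its best and second-best arms, and set $x=a_i^\star$. Additivity makes $B$ a product set. Obtain $\mathbf z$ from $\mathbf a^\star$ by changing the arms of two other players. ∎

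The six-player additive instance and the AI-pipeline instance of Li, Lai, and Wang (2026) also have reversals. In both, take arm $0$ of player 1, and let $\mathbf z$ use arm $1$ for players 2 and 3 and arm $0$ elsewhere.

### 3.2 Lock-In

Fix a reversal and some $\mathbf b\in B$. Choose $\varepsilon>0$ so that

$$10\varepsilon\le\min\{\mu,\nu-\mu\},\qquad r(\mathbf a)\le\nu-10\varepsilon\ \text{ whenever }a_i\ne x\text{ and }\mathbf a\notin B.\tag{3}$$

An arm of player $j$ is *outside* if it is not in $B_j$. In particular, $x$ is outside. For $n\ge k$, a history is *$(k,n)$-locked* if:

- every $b_j$ has count at least $n$ and mean at least $\nu-2\varepsilon$;
- every outside arm has count at least $k$ and mean at most $\nu-8\varepsilon$;
- arm $x$ has count at least $n$.

**Lemma 3 (Lock-in).** *Let the rules be regular and let $k$ be sufficiently large. After a $(k,n)$-locked history, arm $x$ is played within the next $T$ rounds with probability at most $\frac14+C_\varepsilon Te^{-c_\varepsilon n}$.*

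*Proof.* Call a round *stable* if, at its start, every $b_j$ has mean at least $\nu-3\varepsilon$ and every outside arm has mean at most $\nu-7\varepsilon$. In a stable round, (R1) bounds the total probability of the outside arms by $dC_\varepsilon e^{-c_\varepsilon k}\le\varepsilon$. Hence $Q_{j,t}(b_j)\ge\nu-\varepsilon$. By (3), every outside arm other than $x$ has value at most $\nu-9\varepsilon$.

With probability at least $3/4$, (1) holds for all $d$ arms. On this event, Lemma 2 and induction show that all rounds up to and including the next pull of $x$ are stable. Here we use that the mean of $x$ does not change before it is pulled. In each stable round, (R1) gives $\pi_{i,t}(x)\le C_\varepsilon e^{-c_\varepsilon n}$. A union bound finishes the proof. ∎

## 4 Universal Near-Linear Regret

By Lemma 3, only $n=O(\log T)$ stale samples are needed to exclude every optimal joint action for $T$ rounds. The remaining question is how likely the team is to lock itself, starting from no data. Prescribing all $n$ rewards would have probability $e^{-\Theta(n)}=T^{-\Theta(1)}$, which is too small. We show that it suffices to prescribe $O(\log n)$ of them.

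### 4.1 Lower Bounds

**Theorem 1 (Regular rules).** *Suppose the table has a reversal and each player uses a regular rule, not necessarily the same one. Then there is $C<\infty$ such that, for all sufficiently large $T$,*

$$\mathbb E[\operatorname{Reg}(T)]\ge T\exp\bigl(-C(\log\log T)^2\bigr).$$

*Proof sketch.* Give each arm not used by $\mathbf z$ a run of $k=\Theta(\log n)$ failures. The team then plays $\mathbf z$ for $n$ rounds with constant probability. A burst of $O(k)$ successes at $\mathbf b$ moves it to a locked history. Each of the $O(k)$ prescribed rounds has probability at least $e^{-Ck}$. The full proof is in Appendix A.1.

For Thompson sampling, the probability of locking is at least inverse polynomial in $n$. This is our main result.

**Theorem 2 (Thompson sampling).** *Suppose the table has a reversal and all players use Thompson sampling. Then there is $C<\infty$ such that, for all sufficiently large $T$,*

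$$\mathbb E[\operatorname{Reg}(T)]\ge\frac{T}{(\log T)^C}.$$

*In particular, this holds for every table with distinct entries in $(0,1)$.*

*Proof sketch.* We let each prescribed pull occur anywhere in a window whose length is the inverse of the largest current exploration rate. Each failure then costs only a constant factor in probability. We next raise the arms of $\mathbf b$ together, one success at a time, so that no player switches early. The costs of these successes telescope, and the total probability is at least $e^{-Ck}$. The full proof is in Appendix A.2.

### 4.2 The Exact Order for Two Binary Players

The polylogarithmic divisor in Theorem 2 is necessary.

**Theorem 3 (Classification of $2\times2$ tables).** *Let two players with two arms each use regular rules on a table with distinct entries in $(0,1)$.*

*(a) If the table has a trap, then $\mathbb E[\operatorname{Reg}(T)]=\Theta(T)$.*

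*(b) Otherwise $\pi_t(\mathbf a^\star)\to1$ almost surely, and $\mathbb E[\operatorname{Reg}(T)]\le T/(\log T)^c$ for some $c>0$ and all large $T$.*

*Consequently, Thompson sampling has expected regret $T/(\log T)^{\Theta(1)}$ in case (b).*

*Proof sketch.* Without a trap, the two largest entries share an arm of one player. That player settles by round $t_0$, except with probability $t_0^{-c}$, whatever its teammate does. The teammate then recovers from its first $t_0$ samples by round $e^{Ct_0}$. The full proof is in Appendix A.3.

## 5 Typical Failure in Pipelines

Theorems 1 and 2 fix the table and let $T$ grow, and they use an event whose probability tends slowly to zero. With many players, stale-arm traps can be the typical outcome.

Consider $N$ modules with arms $\{0,1\}$. Independently, each module succeeds with probability $1$ on arm $1$ and with probability $\lambda$ on arm $0$. The task succeeds when all modules do, so

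$$r(\mathbf a)=\lambda^{|\{i:\,a_i=0\}|}.\tag{4}$$

This table is locally dominant and has $J^\star=1$.

**Theorem 4 (Doubly exponential lock-in).** *For every $\lambda\in(0,1/100]$ there is $c>0$ such that, for all sufficiently large $N$, independent Thompson sampling on (4) satisfies*

$$\mathbb E[r(\mathbf a_t)]\le e^{-cN}\quad\text{for every }t\le\exp(e^{cN}).$$

*Proof sketch.* Every arm collects exponentially many failures before the first success. Later successes arrive exponentially faster. Conditional on a success, the players' arms are independent. A constant fraction of the players receive all their successes on arm $0$, and their optimal arms are left with failures only. The full proof is in Appendix A.4.

For comparison, we record a bound for the gradient-bandit update. In that update, $\pi_{i,t}$ is the softmax of preferences that start at zero and change by $\eta R_t(\mathbf 1\{A_{i,t}=x\}-\pi_{i,t}(x))$. The bound is a routine adaptation of the two-armed single-player analysis (see Baudry et al. 2025), and we claim no novelty for it.

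**Proposition 2 (Gradient comparison).** *On a locally dominant table with binary arms and margin $\delta$, the gradient-bandit update with $0<\eta\le\delta/4$ satisfies*

$$\mathbb E[\operatorname{Reg}(T)]\le\frac{N\,(2+\log(1+T))}{2\eta\delta}.$$

With $\eta=\delta/4$, gradient updates therefore have regret $O(\log T)$ on (2) and $e^{O(N)}\log T$ on (4). The failure on these tables comes from the sampling rule, since another oblivious rule avoids it.

## 6 Related Work

**Common rewards and learning in games.** The model and the certificate viewpoint are due to Li, Lai, and Wang (2026), who treat gradient updates. Chang, Jafarnia-Jahromi, and Jain (2021) obtain logarithmic regret from a common reward when the players agree on a protocol. Xiong, Chen, and Gao (2024) prove convergence to equilibrium for two independent Thompson samplers under a condition on the payoffs. Theorems 2 and 3 show that almost-sure convergence can coexist with nearly linear expected regret. Anagnostides et al. (2026) prove doubly exponential lower bounds for follow-the-regularized-leader dynamics in specially constructed potential games. Theorem 2 applies to almost every table, and Theorem 4 to a symmetric table with dominant arms.

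**Fragility of stochastic bandit algorithms.** Fan and Glynn (2021) show that asymptotically optimal algorithms have polynomial regret tails, caused by early bad luck on the best arm. They also show that misspecification can lead to regret polynomial in $T$. Our suppression step uses the same kind of bad luck. The new point is that a teammate turns a delay of length $n$ into one of length $e^{cn}$. Zhang and Combes (2021) find an exponential dependence on dimension for centralized Thompson sampling with semi-bandit feedback, where regret remains logarithmic in $T$.

**Misleading samples and synchronization.** The idea that logarithmically many misleading samples can disable a stochastic bandit algorithm comes from work on adversarial corruption (Lykouris, Mirrokni, and Paes Leme 2018). Simpson's paradox under changing allocations is a known hazard in online experiments (Crook et al. 2009). Here there is no adversary and the table never changes. Deterministic rules such as UCB are not regular and have a different weakness. Identical copies with $K$ arms stay synchronized under a common reward and visit at most $K$ joint actions; compare Hansen, Misra, and Pai (2021).

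## 7 Conclusion

The logarithmic regret of Thompson sampling is lost once a second sampler shares its reward. On almost every table, including almost every additive one, expected regret is within a polylogarithmic factor of linear. This order is exact for generic trap-free $2\times2$ tables, and every team of regular rules has regret $T^{1-o(1)}$. On a pipeline with dominant arms, the same mechanism typically lasts doubly exponentially long.

These results are asymptotic, and their constants are not optimized. We have not determined the exponent of $\log T$ in Theorem 3, or whether Theorem 4 holds for all $\lambda\in(0,1)$.

## Appendix A: Omitted Proofs

Sections A.1 and A.2 use the notation of Section 3. A *challenger* is an arm $y\ne z_j$ of some player $j$. Player $j$ is a *mover* if $b_j\ne z_j$. In particular, player $i$ is a mover.

### A.1 Proof of Theorem 1

Fix an integer $\Lambda\ge(d+1)/\varepsilon$. Let $k$ be large and set $n=\lfloor e^{c_\varepsilon k}\rfloor$. We describe four phases and bound the probability of each, conditional on the earlier ones.

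**Phase 1: suppression.** For each challenger $y$ of each player $j$, the team plays $(y,\mathbf z_{-j})$ for $k$ rounds with reward $0$. It then plays $\mathbf z$ for $\Lambda k$ rounds with $\lfloor\mu\Lambda k\rfloor$ successes.

In each of these rounds, every arm that is not to be played has mean $0$, and all counts are $O(k)$. By (R2) and condition 3 of a reversal, the phase has probability at least $e^{-Ck^2}$. At its end, each $z_j$ has mean within $(dk+1)/(\Lambda k)\le\varepsilon$ of $\mu$.

**Phase 2: accumulation.** The team plays $\mathbf z$ for $n$ rounds. For each $\ell$, the first $\ell$ rewards of this phase sum to within $\varepsilon(\ell+k)$ of $\mu\ell$.

By the bound in Lemma 2, these reward sequences have total $\mathrm{Bernoulli}(\mu)$ weight at least $1/2$. Along each of them, the means of the arms $z_j$ stay within $2\varepsilon$ of $\mu$. By (R1), each challenger has probability at most $C_\varepsilon/n$ per round. The phase therefore has probability at least $\frac12(1-dC_\varepsilon/n)^n\ge c$.

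**Phase 3: switch.** The team plays $\mathbf b$ for $\Lambda k$ rounds with reward $1$.

For a mover, $b_j$ has count $O(k)$ and all other arms have mean at most $\mu+2\varepsilon\le1-\varepsilon$. By (R2), it plays $b_j$ with probability at least $e^{-Ck}$. By (R1), a non-mover plays $b_j=z_j$ with probability at least $1/2$. The phase has probability at least $e^{-Ck^2}$.

**Phase 4: settling.** Let $t_1$ be the number of rounds so far. The team plays $\mathbf b$ for $\lceil t_1/\varepsilon\rceil$ rounds. For each $\ell$, the first $\ell$ rewards of this phase sum to at least $\nu\ell-\varepsilon(\ell+k)$.

These reward sequences have total $\mathrm{Bernoulli}(\nu)$ weight at least $1/2$. Since $\Lambda\ge1/\varepsilon$,

$$\Lambda k+\nu\ell-\varepsilon(\ell+k)\ge(\nu-\varepsilon)(\Lambda k+\ell+k).\tag{5}$$

Thus the average reward since the start of Phase 3 stays at least $\nu-\varepsilon$, even when $k$ earlier failures are included. So a mover's arm $b_j$ has mean at least $\nu-\varepsilon$ throughout Phase 4. A non-mover's arm $b_j$ has mean at least its value at the start of Phase 3. By (R1), every other arm has probability at most $C_\varepsilon/n$ per round. The phase lasts $O(n)$ rounds and has probability at least $c$.

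**The resulting history is locked.** Every $b_j$ has count at least $n$ and mean at least $(\nu-\varepsilon)/(1+\varepsilon)\ge\nu-2\varepsilon$. Every other arm has count at least $k$ and mean at most $\mu+2\varepsilon\le\nu-8\varepsilon$. Arm $x=z_i$ has count at least $n$. A $(k,n)$-locked history is therefore reached in $O(n)$ rounds with probability at least $e^{-Ck^2}$.

Take the least $k$ with $C_\varepsilon Te^{-c_\varepsilon n}\le1/4$. Then $n=O(\log T)$ and $k=O(\log\log T)$. By Lemma 3, with conditional probability at least $1/2$, arm $x$ is not played again through round $T$. Each round without $x$ costs at least $J^\star-\nu$. Hence

$$\mathbb E[\operatorname{Reg}(T)]\ge\tfrac12e^{-Ck^2}(J^\star-\nu)\bigl(T-O(\log T)\bigr).\qquad∎$$

### A.2 Proof of Theorem 2

We keep Phases 3 and 4 and replace Phases 1 and 2. Enlarge $\Lambda$ so that $e^{-2\varepsilon^2\Lambda}\le1-\mu$. We then choose a large constant $t_0$, and finally let $k$ be large. Write $G_{s,f}$ for $G_{s,f}(\mu)$, and set

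$$n=\lfloor(1-\mu)^{-k}\rfloor,\qquad s_\star=\lfloor\mu k/(1-\mu)\rfloor.$$

Since $\mu(s_\star+k+1)=s_\star+O(1)$, the central limit theorem gives $G_{s_\star,k}\in[1/4,3/4]$ for large $k$.

**Step 1: the prescribed histories.** A *window* with parameter $\bar q$ consists of $W=\lceil1/\bar q\rceil$ consecutive rounds. It has a designated challenger $y$ of some player $j$ and a designated outcome. In exactly one round of the window, the team plays $(y,\mathbf z_{-j})$ and receives that outcome. In all its other rounds, the team plays $\mathbf z$.

We require the following sequence.

1. The team plays $\mathbf z$ for $t_0$ rounds.
2. For $f=0,\dots,k-1$, each challenger in turn has a window with outcome $0$. Here we set $q=\bar q=G_{0,f}$.
3. For $s=0,\dots,s_\star-1$, each mover's arm $b_j$ in turn has a window with outcome $1$. Here we set $q=G_{s,k}$ and $\bar q=G_{s+1,k}$.
4. Phases 3 and 4 of Section A.1 follow.

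Throughout a window, every challenger's draw exceeds $\mu$ with probability at most $\bar q$, and $\bar q\le\max\{1-\mu,3/4\}$. For the designated challenger, this probability equals $q$ until it is pulled. There are $O(k)$ windows, each of length $O(n)$. Items 1 and 2 contain at least $n$ plays of $\mathbf z$.

Generate the rewards of the joint action $\mathbf z$ from an i.i.d. $\mathrm{Bernoulli}(\mu)$ sequence $Y_1,Y_2,\dots$. For large $t_0$, Hoeffding's inequality shows that, with probability at least $1/2$,

$$|Y_1+\dots+Y_\ell-\mu\ell|\le\ell^{3/4}\quad\text{for all }\ell\ge t_0.$$

Condition on any such sequence. The bounds below are uniform in this choice. Item 1 has probability at least a positive constant, because it involves only finitely many reward patterns.

**Step 2: posterior estimates.** Consider a round $t$ in a window or in Phase 3, and suppose the requirements have been met so far. At level $f$ of item 2, we have $t\ge(1-\mu)^{-f}$, and at most $d(f+1)$ earlier rounds differ from $\mathbf z$. After item 2, we have $t\ge(1-\mu)^{-k}$, and there are $O(k)$ such rounds.

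In both cases at most $C_1\log t$ earlier rounds differ from $\mathbf z$, where $C_1$ is independent of $t_0$ and $k$. The same lower bounds on $t$ give $\bar q\ge(1-\mu)/t$ in every window.

Put $\zeta=t^{-1/5}$. If $t_0$ is large enough, the following hold for all such $t>t_0$.

- **(E1)** Each $z_j$ has count at least $t/2$ and mean within $2t^{-1/4}$ of $\mu$. By Lemma 1(a), with probability at least $1-e^{-\sqrt t}$, the draws of all the arms $z_j$ lie in $[\mu-\zeta,\mu+\zeta]$.
- **(E2)** Each challenger has count at most $C_1\log t$. By Lemma 1(c), its upper and lower posterior tails at $\mu\pm\zeta$ are within a factor $2$ of their values at $\mu$.

**Step 3: the probability of the windows.** By (E2), each challenger draws below $\mu-\zeta$ with probability at least

$$\max\{1-2\bar q,\ (1-\bar q)/2\}\ge e^{-C\bar q}.$$

Until it is pulled, the designated challenger draws above $\mu+\zeta$ with probability at least $q/2$. Also $1-e^{-\sqrt t}\ge e^{-2\bar q}$, since $\bar q\ge(1-\mu)/t$.

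The draws are independent. Hence $\mathbf z$ is played with probability at least $e^{-C\bar q}$ in each round of the window. The designated deviation, if it has not yet occurred, is played with probability at least $\frac q2e^{-C\bar q}$. Its outcome has probability at least $c$ by condition 3 of a reversal.

Summing over the $W$ possible positions of the deviation and using $1\le\bar qW\le2$, we obtain

$$\Pr\{\text{window}\mid\text{past}\}\ge c\,Wq\,e^{-C\bar qW}\ge c\,\frac q{\bar q}.$$

The ratios $q/\bar q$ equal $1$ in item 2 and telescope in item 3. All windows together therefore have probability at least

$$e^{-Ck}\left(\prod_{s=0}^{s_\star-1}\frac{G_{s,k}}{G_{s+1,k}}\right)^{N}\ge e^{-Ck}(1-\mu)^{N(k+1)}\ge e^{-C'k}.$$

**Step 4: Phase 3.** By (E2) and monotonicity in $s$, each mover's arm $b_j$ draws above $\mu+\zeta$ with probability at least $G_{s_\star,k}/2\ge1/8$. Every remaining challenger draws below $\mu-\zeta$ with probability at least $1/2$. Together with (E1), this shows that each round plays $\mathbf b$ and yields reward $1$ with probability at least $c$. Phase 3 has probability at least $e^{-Ck}$.

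**Step 5: Phase 4.** Let $t_\star\ge n$ be the first round of Phase 3, and now fix $\zeta=t_\star^{-1/5}$. Inequality (5) and its consequences still hold, since the extra $s_\star$ successes only raise the mean of a mover's arm $b_j$. In each round of Phase 4, each of the following fails with probability at most $C/n$:

- A non-mover's arm $b_j$ draws above $\mu-\zeta$. Its mean and count are at least their values at $t_\star$, so Lemma 1(a) applies as in (E1).
- A mover's arm $z_j$ draws below $\mu+\zeta$. Its posterior has not changed since $t_\star$.
- A mover's arm $b_j$ draws above $\nu-2\varepsilon>\mu+\zeta$. By Lemma 1(a), this fails with probability at most $e^{-2\varepsilon^2\Lambda k}\le1/n$.
- Any other arm draws below $\mu-\zeta$. By (E2), this fails with probability at most $2G_{0,k}\le2/n$.

When all these events hold, $\mathbf b$ is played. Phase 4 lasts $O(kn)$ rounds, so it has probability at least $\frac12(1-C/n)^{O(kn)}\ge e^{-Ck}$.

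**Conclusion.** As in Section A.1, the resulting history is $(k,n)$-locked. It is reached in $O(kn)$ rounds with probability at least $e^{-Ck}$. Take the least $k$ with $C_\varepsilon Te^{-c_\varepsilon n}\le1/4$, so that $n=O(\log T)$ and $k=O(\log\log T)$. Lemma 3 gives

$$\mathbb E[\operatorname{Reg}(T)]\ge\tfrac12e^{-Ck}(J^\star-\nu)\bigl(T-O(kn)\bigr)\ge\frac T{(\log T)^{C'}}.$$

The last assertion of the theorem follows from Proposition 1. ∎

### A.3 Proof of Theorem 3

Let $\mathbf b$ be the second-best joint action and let $\nu=r(\mathbf b)$. If $\mathbf b$ differs from $\mathbf a^\star$ in both coordinates, it is a trap. Otherwise each suboptimal joint action has $\mathbf a^\star$ or $\mathbf b$ as a better neighbor, and there is no trap.

**Part (a).** Choose $\varepsilon$ so that both neighbors of $\mathbf b$ have entries at most $\nu-10\varepsilon$, and fix a large $k$. By (R2), with positive probability the team begins with $k$ failures at $\mathbf a^\star$ followed by $k$ successes at $\mathbf b$.

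Suppose the arms of $\mathbf b$ have means at least $\nu-3\varepsilon$ and the other arms have means at most $\nu-7\varepsilon$. Then (R1) gives $\pi_t(\mathbf b)\ge1-\varepsilon$. The arms of $\mathbf b$ consequently have values at least $\nu-\varepsilon$, and the other arms have values at most $\nu-9\varepsilon$. By Lemma 2, the bounds on the means persist forever with probability at least $3/4$. This gives linear regret.

**Part (b).** Relabel so that $\mathbf a^\star=(1,1)$ and $\mathbf b=(0,1)$. Choose $\varepsilon$ with

$$10\varepsilon\le\min\{1-J^\star,\ J^\star-\nu,\ \nu-r(0,0),\ \nu-r(1,0)\}.$$

Let $k_t=\lceil\gamma\log t\rceil$, where $\gamma=1/(4C_\varepsilon)$. Define $E_t$ as the event that all four arms satisfy (1) from round $1$ with parameter $k_t$, and that all four have count at least $k_t$ at round $t$.

We first show that $\Pr(E_t)\ge1-t^{-c}$ for large $t$. Inequality (1) fails for some arm with probability at most $8e^{-8\varepsilon^2k_t}$. Under (1), an arm with count at least $k_t$ has mean within $2\varepsilon$ of the average of its values $Q$ over its pulls. In particular, its mean is at most $1-\varepsilon$.

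After round $2k_t$, if an arm has count below $k_t$, then the same player's other arm has count at least $k_t$. By (R2), the first arm is then played with probability at least $e^{-C_\varepsilon k_t}\ge t^{-1/2}$. Take $k_t$ disjoint blocks of at least $t/(2k_t)$ rounds between rounds $2k_t$ and $t$. If the arm's count is still below $k_t$ at round $t$, some block contains no pull of it. This happens together with (1) with probability at most $k_te^{-\sqrt t/(2k_t)}$. The bound on $\Pr(E_t)$ follows.

Say that a player is *separated from round $t_0$* if, for some $y$, its arm $1$ has value at least $y+4\varepsilon$ and its arm $0$ has value at most $y-4\varepsilon$ in all rounds from $t_0$ on. Suppose $E_t$ holds and the player is separated from a round $t_0\le\varepsilon k_t$. At any round $u\ge t$, pulls made before $t_0$ form at most an $\varepsilon$ fraction of either count. Arm $1$ therefore has mean at least $y+\varepsilon$, and arm $0$ has mean at most $y-\varepsilon$. By (R1), after decreasing $c$,

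$$\pi_{i,u}(0)\le t^{-c}\quad\text{for all }u\ge t.\tag{6}$$

Player 2 is always separated from round $1$, with $y=\nu-5\varepsilon$. Put $t_0=\lfloor\varepsilon k_t\rfloor$. On $E_{t_0}$, (6) gives $\pi_{2,u}(0)\le t_0^{-c}\le\varepsilon$ for all $u\ge t_0$. Player 1 is then separated from round $t_0$, with $y=J^\star-5\varepsilon$. Applying (6) to both players on $E_{t_0}\cap E_t$ yields

$$\Pr\{\pi_u(\mathbf a^\star)\ge1-2t^{-c}\text{ for all }u\ge t\}\ge1-t_0^{-c}-t^{-c}.$$

Letting $t\to\infty$ proves almost-sure convergence. The same bound shows that the expected regret in round $t$ is $O((\log t)^{-c})$. Summing over $t$ and decreasing $c$ completes the proof. ∎

### A.4 Proof of Theorem 4

Set

$$L_0=0.51^{-N},\qquad H=0.52^{-N},\qquad M=L_0/H,\qquad T=\lfloor e^{M/14}\rfloor.$$

Since $M=(52/51)^N$, it suffices to prove the bound for $t\le T$. Let $L$ be the number of rounds before the first success, and write

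$$J_t=\mathbb E[R_t\mid\mathcal F_t]=\prod_i\bigl(\pi_{i,t}(1)+\lambda\pi_{i,t}(0)\bigr).$$

**Step 1: before the first success.** With no successes, a player chooses arm $1$ with probability $(f(0)+1)/(f(0)+f(1)+2)$. Couple the team with one that records every reward as $0$. The two teams choose the same arms through round $L+1$.

In the second team the players are independent, and each choice is marginally uniform by symmetry. Hence

$$\mathbb E[J_t;\,t\le L+1]=\Pr\{L+1=t\}\le\Bigl(\frac{1+\lambda}2\Bigr)^N\le0.505^N.\tag{7}$$

In that team, each player's $|f(1)-f(0)|$ is stochastically dominated by the absolute value of a simple random walk. After $\ell$ rounds it exceeds $0.02\ell$ with probability at most $2e^{-0.0002\ell}$. Sum this over the players and over $\ell\ge L_0$, and sum (7) over $t\le L_0+1$. Except with probability $e^{-cN}$,

$$L\ge L_0,\ \text{ and every arm has at least }0.49L\text{ failures after round }L.\tag{8}$$

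**Step 2: arms without successes.** Suppose there are $j-1$ successes before round $t$, and one of a player's arms has none of them. Let this arm have $f$ failures and the other arm $f'$. With $\theta\sim\mathrm{Beta}(j,f'+1)$, the probability of playing the first arm is

$$\mathbb E(1-\theta)^{f+1}=\prod_{\ell=0}^{j-1}\frac{f'+1+\ell}{f+f'+2+\ell}\le\Bigl(1-\frac ft\Bigr)^j,$$

where we used $f+f'+j=t$.

If (8) holds and $L<t\le L+jH$, then $f/t\ge0.49/(1+j/M)$. The probability is then at most

$$q_j=\begin{cases}0.6^j,&j\le M/5,\\e^{-M/13},&j>M/5.\end{cases}\tag{9}$$

For large $N$, we have $\sum_{j\le T}q_j\le1.55$, and $q_j\le0.36$ for $j\ge2$. In particular, $\sum_{j\le T}q_j/(1-q_j)\le3.9$.

**Step 3: independence at successes.** Generate each round by first setting $R_t=\mathbf 1\{V_t\le J_t\}$, with i.i.d. uniform variables $V_t$. Then draw $\mathbf a_t$ from its conditional law given $R_t$. This does not change the law of the process.

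Both the policy and the table are products. So, given a success, the arms are independent, and player $i$ plays arm $0$ with probability $\psi(\pi_{i,t}(0))$, where

$$\psi(q)=\frac{\lambda q}{1-q+\lambda q}$$

is increasing. At the $j$th success, let player $i$ play arm $0$ exactly when $U_{i,j}\le\psi(\pi_{i,t}(0))$, using a separate array of i.i.d. uniform variables $U_{i,j}$. Define

$$I_1=\{i:U_{i,j}>\psi(q_j)\text{ for all }j\le T\},\qquad I_0=\{i:U_{i,j}\le\psi(1-q_j)\text{ for all }j\le T\}.$$

Membership is independent across players. Moreover,

$$\Pr\{i\notin I_1\}\le3.9\lambda,\qquad \Pr\{i\in I_0\}=\prod_{j\le T}\Bigl(1+\frac{q_j}{\lambda(1-q_j)}\Bigr)^{-1}\ge e^{-3.9/\lambda}.$$

Put $w=\frac12e^{-3.9/\lambda}$. By Hoeffding's inequality, except with probability $e^{-cN}$,

$$|I_1|\ge(1-4\lambda)N,\qquad |I_0|\ge wN.\tag{10}$$

**Step 4: successes arrive quickly.** Let $\tau_1<\tau_2<\cdots$ be the rounds after $L+1$ in which $V_t\le0.53^N$. Their gaps are i.i.d. with mean $0.53^{-N}$. We use the maximal inequality for averages of i.i.d. nonnegative variables: their supremum exceeds $H$ with probability at most the mean divided by $H$. Except with probability $(52/53)^N$, it gives

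$$\tau_j\le L+1+jH\quad\text{for all }j\ge1.\tag{11}$$

Assume (8), (10) and (11). Call a round $t\in(L,T]$ *timely* if $t\le L+jH$, where $j-1$ is the number of successes before $t$. Round $L+1$ is timely.

As long as all rounds are timely, (9) and induction show that players in $I_1$ receive every success on arm $1$, and players in $I_0$ receive every success on arm $0$. For the first success, (9) applies to both arms. In each such round after $L+1$, we therefore have

$$0.53^N\le\bigl(0.64\,\lambda^{4\lambda}\bigr)^N\le J_t\le(0.36+\lambda)^{wN}.\tag{12}$$

The first inequality uses $\lambda^{4\lambda}\ge0.01^{0.04}>0.83$.

Suppose $t\le T$ is the first round that is not timely, with $j-1\ge1$ earlier successes. By (11), $\tau_{j-1}\le L+jH<t$. By (12), the rounds $\tau_1,\dots,\tau_{j-1}$ are all successes. Together with round $L+1$, this gives $j$ successes before $t$, a contradiction. Thus (12) holds for all $t\in(L+1,T]$.

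Combining (7), (12) and the exceptional probabilities gives, for every $t\le T$,

$$\mathbb E[r(\mathbf a_t)]=\mathbb E[J_t]\le0.505^N+0.37^{wN}+3e^{-cN}.$$

Decreasing $c$ completes the proof. ∎

### A.5 Proof of Proposition 2

Fix a player and label its dominant arm $1$. Let $p_t=\pi_{i,t}(1)$ and $h_t=\log(p_t/(1-p_t))$. Then $h_1=0$, and the increment $X_t=h_{t+1}-h_t=2\eta R_t(A_{i,t}-p_t)$ satisfies $|X_t|\le1$ and

$$2\eta\delta\,p_t(1-p_t)\le\mathbb E[X_t\mid\mathcal F_t]\le2\eta\,p_t(1-p_t),\qquad \mathbb E[X_t^2\mid\mathcal F_t]\le4\eta^2p_t(1-p_t).$$

Using $e^y\le1+y+y^2$ for $|y|\le1$ and $\eta\le\delta/4$, we obtain

$$\mathbb E[e^{-h_{t+1}}\mid\mathcal F_t]\le e^{-h_t}-\eta\delta(1-p_t)^2,\qquad \mathbb E[e^{h_{t+1}}\mid\mathcal F_t]\le e^{h_t}+1.$$

The first inequality gives $\sum_t\mathbb E(1-p_t)^2\le1/(\eta\delta)$. The second, with Jensen's inequality, gives

$$2\eta\delta\sum_{t\le T}\mathbb E[p_t(1-p_t)]\le\mathbb E[h_{T+1}]\le\log(1+T).$$

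Since $1-p_t=(1-p_t)^2+p_t(1-p_t)$, the player pulls its dominated arm at most $(2+\log(1+T))/(2\eta\delta)$ times in expectation. Summing over the players bounds the regret. ∎
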